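# THE CONDITIONING OF THE GSVD BASIS: A SHARP BOUND FROM THREE SPECTRA

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The standard estimates for the basis of generalized singular vectors of a pair (A, L) are useful only if A or L is well conditioned. We ask what can be deduced instead from the singular values of A, those of L, and the generalized singular values. Let Δ ≥ 1 be the largest factor by which these three spectra miss equality in Horn's product inequalities. We show that all truncated GSVD projectors have norm at most Δ. We then prove that the basis, scaled to unit vectors, has condition number at most C(Δ) exp √(8 log Δ · log log K) whenever A or L has condition number at most K, where K ≥ 3. For each fixed bound Δ > 1 this is sharp, up to a factor depending only on Δ. Applications to the truncated GSVD and to Tikhonov regularization are given.

*AMS subject classification:* 65F22, 65F35, 15A42.

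*Keywords:* generalized SVD, truncated GSVD, condition number, Horn's inequalities, strong Szegő theorem.

## 1. Introduction.

Tikhonov regularization in general form,

$$\min\{\|Ax-b\|^2+\lambda^2\|Lx\|^2\},\tag{1.1}$$

and the truncated GSVD (TGSVD) of Hansen [6] both expand the solution in the generalized singular vectors of (A, L). These vectors, the columns of a matrix X, are in general not orthogonal. Any conclusion about the Euclidean error that is drawn from the expansion coefficients therefore depends on the conditioning of X.

Throughout, ‖·‖ is the 2-norm and log is the natural logarithm. The ratio of the largest to the smallest nonzero singular value of B is κ(B), and vol(B) = det(BᵀB)^{1/2}. Empty products and volumes equal 1. As in [6], we assume

$$A\in\mathbb R^{m\times n},\quad L\in\mathbb R^{p\times n},\quad m\ge n\ge p=\operatorname{rank}L,\quad \ker A\cap\ker L=\{0\},\tag{1.2}$$

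with A and L nonzero. We put ν = n − p and r = rank A.

Hansen [6, Sections 2–4] estimates ‖X‖ by ‖L⁺‖ and concludes that L should be well conditioned. The same kind of bound is still in use. For matrices of full column rank, Huang and Jia [8, Lemma 2.4] work with ‖X‖ ≤ min{‖A⁺‖, ‖L⁺‖} and assume that one of the two matrices is well conditioned. On a fine grid, however, a smoothing operator and a derivative are both ill conditioned.

These bounds refer to the scaling Xᵀ(AᵀA + LᵀL)X = I. The regularized solutions do not depend on the scaling, and here we use columns of unit length.

There is a second theme in [6, Section 3]: the vectors that A damps most are the oscillating ones, which L amplifies most. This opposite ordering leaves a trace in the singular values ψ₁ ≥ ψ₂ ≥ …. If L is invertible and A has full rank, Horn's inequalities [7] state that

$$\Delta_k=\prod_{i=1}^k\frac{\psi_i(A)\,\psi_i(L^{-1})}{\psi_i(AL^{-1})}\ge1,\tag{1.3}$$

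and equality holds when A and L have the same right singular vectors in opposite order. Put Δ = max Δ_k; Section 2 extends this definition to all pairs (1.2). Our question is the following.

*Does a moderate Δ force X to be well conditioned, however ill conditioned A and L are?*

The answer is no, but only just. For fixed Δ₀ > 1 and K → ∞ we prove that

$$\sup\{\kappa(X):\ \Delta\le\Delta_0,\ \kappa(L)\le K\}\ \asymp\ \exp\sqrt{8\log\Delta_0\,\log\log K}.\tag{1.4}$$

The supremum is over all dimensions, and the implied constants depend only on Δ₀. No gaps between singular values are assumed. The TGSVD projectors, in contrast, have norm at most Δ regardless of K.

Several lines of earlier work are related.

- Exact equality in multiplicative inequalities of the type (1.3) is studied by Massey, Ruiz and Stojanoff [11].
- In the avalanche principle, the quotient ‖BC‖/(‖B‖‖C‖) is compared with the angle between dominant singular directions, under gap assumptions [4].
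- The theorems of Gurariĭ and Gurariĭ [5] and James [10] bound κ(X) by a power of n when the partial sum projectors are bounded. Power growth does occur in that class [13].

Thus (1.4) cannot follow from the projector bound alone. Its main ingredient is Theorem 3.2, an inequality for arbitrary ordered families of subspaces. For Toeplitz Gram matrices, the hypothesis of that theorem corresponds to the classical condition of finite information between past and future [9, 14], and this is where our extremal examples come from. To our knowledge, neither Theorem 3.2 nor (1.4) has appeared before.

Section 2 relates Δ to the geometry of the GSVD, and Section 3 proves the subspace inequality. The upper and lower bounds in (1.4) follow in Sections 4 and 5. Section 6 treats the regularized solutions and an example.

## 2. The defect of (A, L).

We number the vectors in the order in which the TGSVD uses them, which reverses the order in [6]. By the GSVD [15] there is a nonsingular X = [x₁, …, xₙ] with unit columns such that AX and LX both have mutually orthogonal columns, and such that γᵢ = ‖Axᵢ‖/‖Lxᵢ‖ ∈ [0, ∞] is nonincreasing.

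Then x₁, …, x_ν span ker L, and x_{r+1}, …, xₙ span ker A. We take each of these two sets to be orthonormal, by using right singular vectors of A on ker L and of L on ker A. Any such X is called a *GSVD basis*. Write

$$V_k=\operatorname{span}\{x_1,\dots,x_k\},\qquad W_k=\operatorname{span}\{x_{k+1},\dots,x_n\},$$

and let P_k be the projector onto V_k along W_k.

Let a₁ ≥ … ≥ aₙ be the singular values of A. Let l₁ ≤ … ≤ lₙ be those of L, including ν zeros. Let ω be the product of the singular values of A restricted to ker L.

**DEFINITION 2.1:** The *defect* of (A, L) is

$$\Delta=\max_{\nu\le k\le r}\Delta_k,\qquad \Delta_k=\frac{a_1\cdots a_k}{\omega\prod_{i=\nu+1}^k\gamma_il_i}.\tag{2.1}$$

For p = r = n this agrees with (1.3). The defect is unchanged when A or L is multiplied by a nonzero scalar.

For complementary subspaces V and W with bases B and C, define

$$s(V,W)=\frac{\operatorname{vol}(B)\operatorname{vol}(C)}{|\det[B,C]|}=\frac1{|\det Y^TQ|}\ge1,\tag{2.2}$$

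where Q and Y are orthonormal bases of V and W^⊥. The two expressions show that s(V, W) = s(W, V) = s(W^⊥, V^⊥). The projector onto V along W is Q(YᵀQ)⁻¹Yᵀ. Since ‖YᵀQ‖ ≤ 1, its norm is at most s(V, W).

**THEOREM 2.2:** *For ν ≤ k ≤ r we have 1 ≤ s(V_k, W_k) ≤ Δ_k. In particular, ‖P_k‖ ≤ Δ_k and ‖I − P_k‖ ≤ Δ_k. Moreover, every unit vector z satisfies*

$$\|Az\|\ge a_k/\Delta_k,\qquad \|Lz\|\le\Delta_kl_k\qquad\text{if }z\in V_k,\tag{2.3a}$$

$$\|Az\|\le\Delta_ka_{k+1},\qquad \|Lz\|\ge l_{k+1}/\Delta_k\qquad\text{if }z\in W_k.\tag{2.3b}$$

PROOF: For a subspace S with basis B, let vol(A|S) = vol(AB)/vol(B). This is the product of the singular values of A on S. If S ⊇ ker L, let S° = S ∩ (ker L)^⊥. By interlacing, the ith largest singular value of A on S is at most aᵢ, and the ith smallest singular value of L on S° is at least l_{ν+i}. Hence

$$\alpha=\frac{a_1\cdots a_k}{\operatorname{vol}(A|V_k)}\ge1,\qquad \beta=\frac{\operatorname{vol}(L|V_k^\circ)}{l_{\nu+1}\cdots l_k}\ge1 .$$

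The orthogonal projections of x_{ν+1}, …, x_k on V_k° form a basis of volume vol[x₁, …, x_k]. The orthogonality of the columns of AX and of LX therefore gives

$$\frac{\operatorname{vol}(A|V_k)}{\operatorname{vol}(L|V_k^\circ)}=\omega\prod_{i=\nu+1}^k\gamma_i ,\tag{2.4}$$

so that Δ_k = αβ.

Let Q be an orthonormal basis of V_k. Then AᵀAQ is a basis of W_k^⊥, and (2.2) yields

$$s(V_k,W_k)=\frac{\operatorname{vol}(A^TAQ)}{\operatorname{vol}(AQ)^2}\le\frac{a_1\cdots a_k}{\operatorname{vol}(AQ)}=\alpha\le\Delta_k .$$

Both α and β are products of quotients of singular values, and each quotient is at least 1. So the smallest singular value of A on V_k is at least a_k/α, and the largest one of L is at most βl_k. This proves (2.3a).

Now let z ∈ W_k, S = V_k + span{z} and d = dist(z, V_k). Since z = (I − P_k)(z − v) for all v ∈ V_k, we have 1/α ≤ d ≤ 1. Since Az ⊥ AV_k and Lz ⊥ LV_k,

$$\operatorname{vol}(A|V_k)\frac{\|Az\|}{d}=\operatorname{vol}(A|S)\le a_1\cdots a_{k+1},$$

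$$\operatorname{vol}(L|V_k^\circ)\frac{\|Lz\|}{d}=\operatorname{vol}(L|S^\circ)\ge l_{\nu+1}\cdots l_{k+1}.$$

Thus ‖Az‖ ≤ αa_{k+1} and ‖Lz‖ ≥ l_{k+1}/(αβ), which proves (2.3b). ∎

REMARK: The norm of P_k depends only on the smallest angle between V_k and W_k, whereas 1/s(V_k, W_k) is the product of the sines of all the principal angles. The next section uses this additional information.

## 3. An inequality for ordered subspaces.

We begin with a scalar estimate. Its point is that, after taking a power θ < 1, a correlation ρ costs a factor 1 + O(ρ²) instead of 1 + O(ρ).

**LEMMA 3.1:** *Let 0 < θ < 1 and c = 1 + 1/(1 − θ). For u, v, w ≥ 0 and 0 ≤ ρ < 1,*

$$\Big(w+\frac{u^2+v^2+2\rho uv}{1-\rho^2}\Big)^{\theta}\le(1-\rho^2)^{-\theta c}\,\big[(w+u^2)^\theta+(w+v^2)^\theta-w^\theta\big].\tag{3.1}$$

PROOF: By continuity we may assume w > 0. For ξ, ζ ≥ 0 put

$$g(\xi,\zeta)=\big[(w+\xi)^\theta+(w+\zeta)^\theta-w^\theta\big]^{1/\theta},\qquad G=g(u^2,v^2).$$

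The function g increases in each variable, with g(ξ, 0) = w + ξ and g(0, ζ) = w + ζ. Hence, on [0, u²] × [0, v²],

$$\frac{\partial^2g}{\partial\xi\,\partial\zeta}=\frac{1-\theta}{g}\Big(\frac{g^2}{(w+\xi)(w+\zeta)}\Big)^{1-\theta}\ge\frac{1-\theta}{G}.$$

Integration over this rectangle gives w + u² + v² ≤ G − (1 − θ)u²v²/G. We add 2ρuv, maximize the right-hand side as a quadratic in uv, and use Bernoulli's inequality:

$$w+u^2+v^2+2\rho uv\le G\Big(1+\frac{\rho^2}{1-\theta}\Big)\le G\,(1-\rho^2)^{-1/(1-\theta)}.$$

Divide by 1 − ρ², use w ≤ w/(1 − ρ²), and take the power θ. ∎

**THEOREM 3.2:** *Let ℝⁿ be the direct sum of subspaces E₁, …, E_N with orthonormal bases Q₁, …, Q_N, and let Q = [Q₁, …, Q_N]. Suppose that, for some number Δ ≥ 1,*

$$s_k\equiv s(E_1+\dots+E_k,\ E_{k+1}+\dots+E_N)\le\Delta,\qquad 1\le k<N.$$

*Then*

$$\max\{\|Q\|^2,\|Q^{-1}\|^2\}\le2\Delta^4\exp\sqrt{8\log\Delta\,\log 2N}.\tag{3.2}$$

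PROOF: Fix y ∈ ℝⁿ, and let θ and c be as in Lemma 3.1. For an interval J = [i, j] of indices, let Π_J be the orthogonal projector onto Eᵢ + … + E_j, and put

$$d_J=\operatorname{vol}[Q_i,\dots,Q_j]^2,\qquad F_J=\|\Pi_Jy\|^{2\theta}.$$

For an empty interval, d_J = 1 and F_J = 0. Call J = [i, j] *long* if i < j.

*Step 1: factorization of s_k.* For long J = [i, j] define

$$m_J=\frac{d_{[i,j-1]}\,d_{[i+1,j]}}{d_{[i,j]}\,d_{[i+1,j-1]}}.$$

The product over i ≤ k < j telescopes in both indices:

$$\prod_{J\supseteq\{k,k+1\}}m_J=\frac{d_{[1,k]}\,d_{[k+1,N]}}{d_{[1,N]}}=s_k^2 .\tag{3.3}$$

Let Π = Π_{[i+1,j−1]}, and let U₁ and U₂ be orthonormal bases of (I − Π)Eᵢ and (I − Π)E_j. Put R = U₁ᵀU₂ and ρ = ‖R‖. Then ρ < 1 because the sum is direct. Orthogonalizing Qᵢ and Q_j against the subspaces between them, we find

$$m_J=\operatorname{vol}[U_1,U_2]^{-2}=\det(I-R^TR)^{-1}\ge(1-\rho^2)^{-1}.\tag{3.4}$$

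The matrices R are the Schur parameters of QᵀQ, and such determinant factorizations are classical [2].

*Step 2: a local inequality.* Let w = ‖Πy‖², u = ‖U₁ᵀy‖ and v = ‖U₂ᵀy‖. The squared norm of the projection of y on the range of [U₁, U₂] is

$$\max_{f,g}\ \big\{2y^T(U_1f+U_2g)-\|U_1f+U_2g\|^2\big\}.$$

With ξ = ‖f‖ and ζ = ‖g‖, this is at most

$$\max_{\xi,\zeta}\ \{2u\xi+2v\zeta-\xi^2-\zeta^2+2\rho\xi\zeta\}=\frac{u^2+v^2+2\rho uv}{1-\rho^2}.$$

So F_J is bounded by the left-hand side of (3.1), and (3.4) gives

$$F_J\le m_J^{\theta c}\,\big(F_{[i,j-1]}+F_{[i+1,j]}-F_{[i+1,j-1]}\big).$$

With τ_J = 1 − m_J^{−θc} ∈ [0, 1), this reads

$$F_{[i,j]}-F_{[i,j-1]}-F_{[i+1,j]}+F_{[i+1,j-1]}\le\tau_JF_J .\tag{3.5}$$

*Step 3: summation.* Sum (3.5) over all long subintervals J of a long interval J₀. The left-hand side telescopes, and we get

$$F_{J_0}\le\sum_{k\in J_0}F_{[k,k]}+\sum_{J\subseteq J_0,\ J\text{ long}}\tau_JF_J .$$

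Regard this as a system of inequalities indexed by the long intervals, ordered by length. The matrix acting in the last sum is nonnegative and triangular, with diagonal entries less than 1. Its Neumann series converges and is nonnegative. Hence

$$F_{[1,N]}\le\sum_{k=1}^NF_{[k,k]}\Big(1+\sum_{h\ge1}\ \sum_{J_1\supseteq\dots\supseteq J_h\ni k}\tau_{J_1}\cdots\tau_{J_h}\Big),\tag{3.6}$$

where the intervals are long and may be repeated.

In each chain, J_h contains {k − 1, k} or {k, k + 1}, and all the other intervals then contain the same pair. A chain is determined by the multiplicities of its intervals. By (3.3), the chains whose members all contain {k, k + 1}, including the empty chain, therefore contribute at most

$$\prod_{J\supseteq\{k,k+1\}}(1-\tau_J)^{-1}=s_k^{2\theta c}\le\Delta^{2\theta c}.$$

The same holds for {k − 1, k}, so the bracket in (3.6) is at most 2Δ^{2θc}. By Hölder's inequality,

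$$\|y\|^{2\theta}\le2\Delta^{2\theta c}\sum_{k=1}^N\|Q_k^Ty\|^{2\theta}\le2\Delta^{2\theta c}N^{1-\theta}\|Q^Ty\|^{2\theta}.$$

Write θ = 1/(1 + q), so that c = 2 + 1/q. Then

$$\|Q^{-1}\|^2\le2\Delta^4\exp\big(q\log2N+2q^{-1}\log\Delta\big).$$

The infimum over q > 0 is the right-hand side of (3.2).

*Step 4: duality.* Partition Q^{−T} = [Y₁, …, Y_N], and write Y_j = Q̃_jT_j, where Q̃_j has orthonormal columns. Since s(W^⊥, V^⊥) = s(V, W), the ranges of the Y_j have the same numbers s_k. So Step 3 applies to Q̃ = [Q̃₁, …, Q̃_N].

From Q_jᵀY_j = I we get ‖T_j⁻¹‖ = ‖Q_jᵀQ̃_j‖ ≤ 1. Finally, Qᵀ = diag(T_j⁻¹)Q̃⁻¹, and hence ‖Q‖ ≤ ‖Q̃⁻¹‖. ∎

## 4. The condition number of X.

**THEOREM 4.1:** *Let (A, L) satisfy (1.2) and have defect Δ, and put K = min{κ(A), κ(L)}. Every GSVD basis satisfies*

$$\kappa(X)\le2\Delta^4\exp\sqrt{8\log\Delta\,\log2n},\tag{4.1a}$$

$$\kappa(X)\le8\Delta^8\exp\sqrt{8\log\Delta\,\log(6+2\log_2K)}.\tag{4.1b}$$

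PROOF: Partition X = [X₁, …, X_N] into consecutive groups of columns. Let the columns in ker L form one group and those in ker A another, when they are present. Write X_j = Q_jB_j, where Q_j has orthonormal columns. Then X = Q diag(B_j). Every division point k lies between ν and r, so by Theorem 2.2 the right-hand side of (3.2) bounds κ(Q).

If all the other groups are single columns, we can take Q = X. This gives (4.1a).

For (4.1b), suppose first that K = κ(L). Divide the indices ν < i ≤ r into at most 1 + log₂K consecutive groups, on each of which lᵢ varies by a factor of at most 2. Then N ≤ 3 + log₂K.

A group h < i ≤ k spans V_k ∩ W_h. By (2.3a-b), on the unit vectors of this subspace ‖Lz‖ lies between μ = l_{h+1}/Δ and Δl_k ≤ 2Δ²μ. We apply this both to z = Σcᵢxᵢ and to the individual xᵢ in the identity ‖Lz‖² = Σcᵢ²‖Lxᵢ‖². The result is

$$(2\Delta^2)^{-1}\|c\|\le\|X_jc\|\le2\Delta^2\|c\|.$$

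The two kernel groups are orthonormal and satisfy the same inequalities. Hence κ(diag(B_j)) ≤ 4Δ⁴, and (4.1b) follows. If K = κ(A), we group by aᵢ and use A in place of L. ∎

The defect is a product of many factors, so it can increase greatly if, say, L is multiplied by a well-conditioned weight matrix. In the full rank case, it is enough that an equivalent pair has a small defect. The proof uses a discrete form of Peetre's K-method of interpolation [1].

**THEOREM 4.2:** *Let p = r = n, and let (A, L) have defect Δ and GSVD basis X. Let (A′, L′) be a pair with GSVD basis X′ such that ‖A′z‖/‖Az‖ and ‖L′z‖/‖Lz‖ lie in [1/η, η] for all z ≠ 0. Then there is a nonsingular diagonal D with*

$$\kappa(X'D)\le5\eta^2\Delta^2\kappa(X).\tag{4.2}$$

PROOF: Round aᵢ and lᵢ down to integer powers of 2, obtaining āᵢ and l̄ᵢ. Since xᵢ ∈ Vᵢ ∩ W_{i−1}, Theorem 2.2 shows that

$$\frac{\|A'Xc\|}{\|\operatorname{diag}(\bar a_i)c\|},\ \ \frac{\|L'Xc\|}{\|\operatorname{diag}(\bar l_i)c\|}\ \in\ \Big[\frac1{\eta\Delta},\,2\eta\Delta\Big],\qquad c\ne0.\tag{4.3}$$

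Let S be the set of minimal elements, in the componentwise order, among the points (āᵢ, l̄ᵢ). Define

$$M(z)=\sum_{(s,t)\in S}\ \min_{z_1+z_2=z}\Big(\frac{\|A'z_1\|^2}{s^2}+\frac{\|L'z_2\|^2}{t^2}\Big).$$

This is a positive definite quadratic form, and it is diagonal in the basis X′. By (4.3), M(Xc) lies between (ηΔ)⁻² and (2ηΔ)² times Σwᵢcᵢ², where

$$w_i=\sum_{(s,t)\in S}\big(s^2/\bar a_i^2+t^2/\bar l_i^2\big)^{-1}.$$

Some point of S has s ≤ āᵢ and t ≤ l̄ᵢ, so wᵢ ≥ 1/2. By the opposite ordering of the two sequences, every point of S has s ≥ āᵢ or t ≥ l̄ᵢ. Distinct points of S differ in both coordinates, so wᵢ ≤ 2(1 + 1/4 + 1/16 + …) = 8/3.

Choose D such that M(X′Dc) = ‖c‖². Then κ(X⁻¹X′D) ≤ (64/3)^{1/2}η²Δ², which implies (4.2). ∎

REMARK: Taking L = I and A′ = A gives κ(X′D) ≤ 5κ(L′), which is the classical criterion up to a constant. The case Δ = 1 also covers the usual link conditions of regularization in Hilbert scales [12], where interpolation is a standard tool.

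## 5. Sharpness of the bounds.

We use the following form of Szegő's limit theorems [14, Chapters 2 and 6]. Let log w(φ) = 2Σ_{j≥1} c_j cos jφ be a real trigonometric polynomial. Let d_k be the determinant of the k × k Toeplitz matrix with symbol w. Then

$$1=d_0\le d_1\le d_2\le\cdots,\qquad\lim_{k\to\infty}d_k=\exp\sum_jjc_j^2 .\tag{5.1}$$

**THEOREM 5.1:** *Fix Δ₀ > 1. For every sufficiently large n there are nonsingular n × n matrices A and L, with distinct generalized singular values, such that Δ ≤ Δ₀, max{κ(A), κ(L)} ≤ n^{3n}, and*

$$\kappa(X)\ge\tfrac12\Delta_0^{-2}\exp\sqrt{8\log\Delta_0\,\log n}.\tag{5.2}$$

PROOF: We first construct X. Put

$$M=\lfloor n/2\rfloor,\qquad H=\sum_{j=1}^M\frac1j,\qquad\delta=2\log\Delta_0-\frac2n,\qquad t=\sqrt{\delta/H}.$$

Take c_j = t/j for j ≤ M and c_j = 0 otherwise, so that the limit in (5.1) is e^δ. Let T be the M × M Toeplitz matrix with symbol w. Form diag(T, T⁻¹), append a diagonal entry 1 if n is odd, and scale the result symmetrically to unit diagonal. Let X be any matrix with this Gram matrix.

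Consider s_k = s(V_k, W_k), which is not affected by the scaling. At a division between diagonal blocks, s_k = 1. At position j inside T, (5.1) gives s_k² = d_jd_{M−j}/d_M ≤ e^δ. By Jacobi's identity for complementary minors, the same value occurs at position j inside T⁻¹. Thus s_k ≤ e^{δ/2} for all k.

The Rayleigh quotient of T at (1, …, 1)ᵀ is the mean of w with respect to the Fejér kernel. Jensen's inequality gives

$$\|T\|\ge\exp\Big(2\sum_{j=1}^M(1-j/M)\,c_j\Big)=e^{2t(H-1)}.$$

The diagonal entries of T equal d₁ ≤ e^δ, and those of T⁻¹ are at least 1/d₁. So the first block gives ‖X‖² ≥ ‖T‖/d₁, and the second gives ‖X⁻¹‖² ≥ ‖T‖/d₁. Therefore

$$\kappa(X)\ge\exp\big(2\sqrt{\delta H}-2t-\delta\big).$$

Since H = log n + O(1) and t → 0, this implies (5.2) for large n. On the other hand, Theorem 3.2 shows that κ ≡ κ(X) ≤ n/4 for large n.

Next we construct the pair. Let ε = n⁻³ and G = diag(ε, ε², …, εⁿ), and set

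$$A=GX^{-1},\qquad L=G^{-1}X^{-1}.$$

Then γᵢ = ε^{2i}, and X is the GSVD basis, unique up to signs. Both κ(A) and κ(L) are at most κε^{1−n} ≤ n^{3n}.

It remains to bound the defect. Let B be either X⁻¹ or Xᵀ, so that GB is A or L^{−T}. Factor B = RU, with R lower triangular and U orthogonal, and let R₀ be the diagonal part of R. Then

$$GR=(I+F)R_0G,\qquad F=(GRG^{-1}-R_0)R_0^{-1}.$$

The jth subdiagonal of GRG⁻¹ has norm at most εʲ‖R‖, and ‖R₀⁻¹‖ ≤ ‖R⁻¹‖. Hence ‖F‖ ≤ κε/(1 − ε) ≤ 1/(2n²).

Because κε < 1, the diagonal entries of R₀G decrease in modulus. So the product of the k largest singular values of GB is at most

$$e^{1/(2n)}\prod_{i\le k}\varepsilon^i|R_{ii}|.$$

Here ∏_{i≤k}|Rᵢᵢ| is the volume spanned by the first k rows of B. For B = Xᵀ it equals vol[x₁, …, x_k]. For B = X⁻¹ it equals vol[x_{k+1}, …, xₙ]/|det X|, again by Jacobi's identity. We multiply the two estimates and divide by γ₁⋯γ_k to obtain

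$$\Delta_k\le e^{1/n}s_k\le e^{1/n+\delta/2}=\Delta_0 .\qquad∎$$

**COROLLARY 5.2:** *Fix Δ₀ > 1. Let Φ(K) be the supremum of κ(X) over the GSVD bases of all pairs (1.2), of any size, with Δ ≤ Δ₀ and κ(L) ≤ K. For all sufficiently large K,*

$$\tfrac13\Delta_0^{-2}\le\frac{\Phi(K)}{\exp\sqrt{8\log\Delta_0\,\log\log K}}\le9\Delta_0^8.\tag{5.3}$$

*The same holds if the bound K is imposed on κ(A), or on both condition numbers.*

PROOF: For the upper bound, use (4.1b) and log(6 + 2 log₂K) = log log K + O(1). For the lower bound, apply Theorem 5.1 with the largest n such that n^{3n} ≤ K. Then log log K = log n + O(log log n). In both cases the difference of the square roots tends to zero. ∎

REMARK: No other column scaling removes the growth. Suppose the singular values of XD lie in [μ₁, μ₂]. Then so do the column norms |Dᵢᵢ|, and hence ‖X‖ and ‖X⁻¹‖ are both at most μ₂/μ₁. Thus κ(XD) ≥ κ(X)^{1/2} for every nonsingular diagonal D.

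## 6. Consequences for regularization and truncation.

The TGSVD solution with k terms and the solution of (1.1) are A_k^I b and A_λ^I b, where

$$A_k^I=\sum_{i\le k}\frac{x_i(Ax_i)^T}{\|Ax_i\|^2},\qquad A_\lambda^I=\sum_{i\le r}f_i\,\frac{x_i(Ax_i)^T}{\|Ax_i\|^2},\qquad f_i=\frac{\gamma_i^2}{\gamma_i^2+\lambda^2}.$$

We set fᵢ = 1 for i ≤ ν and f_{r+1} = 0. Our k includes the ν terms in ker L. Because these filters are monotone, they escape the growth found in Section 5.

**THEOREM 6.1:** *For max{ν, 1} ≤ k ≤ r and λ > 0,*

$$1/a_k\le\|A_k^I\|\le\Delta_k/a_k,\qquad\|A_k^IA\|\le\Delta_k,\qquad\|A_\lambda^IA\|\le\Delta.\tag{6.1}$$

*Further, let b = Ax + e, where x is arbitrary and e has mean zero and covariance σ²I. Given λ > 0, let k be the number of indices with γᵢ ≥ λ. Then*

$$\mathbb E\|A_k^Ib-x\|^2\le9\Delta^2\,\mathbb E\|A_\lambda^Ib-x\|^2.\tag{6.2}$$

PROOF: The vector A_k^I b is the least squares solution in V_k. So 1/‖A_k^I‖ is the smallest singular value of A on V_k, which lies in [a_k/Δ_k, a_k]. Also A_k^I A = P_k, and

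$$A_\lambda^IA=\sum_{j=\nu}^r(f_j-f_{j+1})P_j$$

is a convex combination. With Theorem 2.2 this proves (6.1).

Each side of (6.2) splits into variance and squared bias. The two variances are σ²Σ_{i≤k}‖Axᵢ‖⁻² and σ²Σ_{i≤r}fᵢ²‖Axᵢ‖⁻². Since fᵢ ≥ 1/2 for i ≤ k, the first is at most four times the second.

For i > k put gᵢ = 1/(1 − fᵢ). This sequence is nonincreasing, lies in [1, 2], and has g_{r+1} = 1. Comparing the action of both sides on each xᵢ, we find

$$I-P_k=\Big[I-P_k+\sum_{i=k+1}^r(g_i-g_{i+1})(P_i-P_k)\Big](I-A_\lambda^IA).$$

The bracket has norm at most 3Δ, which gives the required comparison of the biases. ∎

REMARK: By (6.1), the factor in the relative perturbation bound of [6, Theorem 4.1] for the TGSVD can be taken to be Δ_k a₁/a_k. This is Δ_k times its value for the truncated SVD. When p = n and Δ = 1, the factor in [6, (4.3)] is larger by l_k/l₁. For L = I, inequality (6.2) with the constant 4 is due to Dhillon, Foster, Kakade and Ungar [3].

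We finish with a standard problem in which κ(A) and κ(L) both grow like n, and AᵀA and LᵀL do not commute, but the defect stays bounded.

**THEOREM 6.2:** *Let A be the n × n lower triangular matrix of ones (discrete integration), and let L be the (n − 1) × n first difference matrix. Then Δ ≤ √π for all n ≥ 2.*

PROOF: We have det A = 1 and (AᵀA)⁻¹ = LᵀL + diag(0, …, 0, 1). The eigensystems of these tridiagonal matrices are well known. With φ_j = jπ/(2n),

$$l_{j+1}=2\sin\phi_j,\qquad a_{j+1}^{-1}=2\sin\frac{(2j+1)\pi}{4n+2},\qquad0\le j<n.$$

For j ≥ 1, the unit eigenvector v_j of LᵀL belonging to l²_{j+1} has last entry ±(2/n)^{1/2} cos φ_j.

Let S = span{v₀, …, v_{k−1}}, so that vol(L|S°) = l₂⋯l_k. By the minimax principle, the ith generalized singular value of the pair restricted to S is at most γᵢ. Applying (2.4) to the restricted pair, we get Δ_k ≤ a₁⋯a_k/vol(A|S). In particular Δₙ = 1, and we may assume k < n.

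By Jacobi's identity, vol(A|S)² is the determinant of the compression of (AᵀA)⁻¹ to S^⊥. In the basis v_k, …, v_{n−1}, this compression is diagonal plus rank one. Since a₁⋯aₙ = 1, we obtain

$$\Delta_k^2\le\frac{\displaystyle\prod_{j=k}^{n-1}\Big(\sin\frac{(2j+1)\pi}{4n+2}\Big/\sin\phi_j\Big)^2}{\displaystyle1+\frac1{2n}\sum_{j=k}^{n-1}\cot^2\phi_j}.$$

The function (sin φ)/φ decreases on (0, π/2], and Wallis's product is ∏_{j≥1}(2j + 1)²/(4j(j + 1)) = 4/π. So the numerator is at most

$$\Big(1+\frac1{2n}\Big)^{-2(n-k)}\prod_{j=k}^{n-1}\Big(1+\frac1{2j}\Big)^2\le2^{k/n-1}\,\frac{4n}{\pi k}\le\frac2\pi\Big(1+\frac nk\Big).$$

Since cot φ + φ ≥ 1/φ on (0, π/2], the denominator is at least

$$1+\frac1\pi\int_{\phi_k}^{\pi/2}\cot^2\phi\,d\phi=\frac12+\frac{\cot\phi_k+\phi_k}{\pi}\ge\frac2{\pi^2}\Big(1+\frac nk\Big).$$

Hence Δ_k² ≤ π. ∎

## 7. Conclusion.

A moderate defect, which can be read off from singular values alone, can replace the requirement that L be well conditioned. It bounds the TGSVD projectors, and it compares the TGSVD with the truncated SVD and with Tikhonov regularization, with constants that depend on nothing else. For the full basis of unit vectors, a dependence on κ(L) remains. Under a fixed bound Δ > 1 on the defect, its exact worst-case order is exp √(8 log Δ · log log κ(L)).

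A small defect is a sufficient condition and not a necessary one, as Theorem 4.2 illustrates. We have not determined the best powers of Δ in front of the exponential.
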